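# Short proofs of finite convergence for recency-based tabu search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Glover and Hanafi bounded the number of steps in which a tabu search that always moves to a least recently visited neighbor covers a strongly connected space of $n$ solutions. We prove their bound, $2^{n-1}-1$, in one paragraph, by cutting a stretch of the trajectory into two pieces that each miss a solution, plus one final term. The proof covers symmetric and asymmetric neighborhoods and arbitrary tie breaking, and it needs no restricted neighborhoods and no case analysis. A second, independent proof needs no induction. It improves the bound to $\sum_{j=1}^{D}\binom{n-1}{j}$ when the neighborhood digraph has diameter $D$.

*Keywords:* Tabu search; Recency memory; Finite convergence; Cover time

## 1. Introduction

Consider the problem

$$\text{(P)}\qquad \text{Minimize } c(x) \text{ over } x\in X,$$

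where $X$ is a set of $n$ solutions and each $x\in X$ has a neighborhood $N(x)\subseteq X$. A neighborhood search traces a walk in the digraph whose arcs lead from each $x$ to the members of $N(x)$. If the walk reaches every node, it finds an optimal solution, whatever the objective $c$ may be.

Glover [1] proposed a rule for revisiting solutions in tabu search and conjectured that it leads to a finite search. Hanafi [2] proved this for connected symmetric neighborhoods. Glover and Hanafi [3] then gave explicit bounds, without assuming symmetry, for a method they call CTS-Simple. Their main result [3, Theorem 2] says that, if the digraph is strongly connected, the method visits all of $X$ within $U_n$ steps, where

$$U_1=0,\qquad U_{n+1}=2U_n+1.$$

This recurrence gives $U_n=2^{n-1}-1$. The closed form printed in [3] is the larger number $2^n-1$, and we prove the smaller bound.

The proof in [3] is an induction on the size of the solution space, which requires passing to smaller spaces with restricted neighborhoods. We keep the space fixed and bound the length of a stretch of the trajectory by the number of distinct solutions in it. A single cut then proves the theorem.

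Section 2 describes the method and gives this proof. Section 3 gives a second proof, with a bound that depends on the diameter. Section 4 compares both arguments with earlier work, and Section 5 discusses their scope. Appendix A illustrates them on a small example.

## 2. Convergence of the CTS-Simple algorithm

### 2.1. The algorithm

We use the three assumptions of [3].

**Initialization assumption (IA).** Each solution $x$ has a nonnegative integer label $\mathrm{Time}(x)$. The initial labels are arbitrary, except that the starting solution $x_0$ has a strictly larger label than all others. A counter starts at this value. At each step it increases by 1 and becomes the label of the solution just reached.

**Method assumption (MA).** If the current solution has an unvisited neighbor, the search moves to any such neighbor. If it has none, the search moves to the neighbor with the smallest label.

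**Neighborhood assumption (NA).** The set $X$ is finite and the neighborhood digraph is strongly connected.

The case $n=1$ is trivial, so let $n\ge 2$. Fix any trajectory $x_0,x_1,x_2,\dots$ of the method. A *run* is a finite, possibly empty, block of consecutive terms of the trajectory.

### 2.2. A proof by one cut

**Theorem 1.** *Under IA, MA and NA, a run with $k<n$ distinct solutions has at most $2^k-1$ terms. Consequently, CTS-Simple visits every solution within $U_n=2^{n-1}-1$ steps.*

**Proof.** We use induction on $k$, the case $k=0$ being the empty run. Let $A$ be the set of solutions in the run, with $1\le k=|A|<n$. By NA, some $x\in A$ has a neighbor outside $A$. Cut the run just before its $k$th distinct solution first appears, so that the first piece misses this solution. Throughout the second piece, every member of $A$ has a larger label than every nonmember, so by MA a move from $x$ leaves $A$. Hence the second piece, with its final term removed, misses $x$. The run therefore consists of two runs with fewer than $k$ distinct solutions each, followed by one term, and its length is at most $2(2^{k-1}-1)+1=2^k-1$.

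The run $x_0,\dots,x_{U_n}$ has $2^{n-1}$ terms, so it contains all $n$ solutions. □

**Remark 1.** Theorem 1 also implies the other recency bound of Glover and Hanafi [3, Theorem 1]. That bound is defined by $V_2=1$ and $V_{n+1}=n(V_n+1)$, so $V_n\ge U_n$ for $n\ge2$.

## 3. A proof without induction

The number $2^{n-1}$ counts the subsets of $\{1,\dots,n-1\}$. We now attach such a subset to each moment of the search, in such a way that no subset recurs before a given target is reached.

At time $t$, arrange $X$ in a list as follows. The unvisited solutions come first, in the order in which the trajectory will first reach them. (Any that it never reaches follow the other unvisited solutions, in a fixed order.) The visited solutions come next, in increasing order of their labels. Then $x_t$ is the last entry, and by MA each step *moves the leftmost neighbor of the last entry to the right end of the list.*

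**Theorem 2.** *Assume IA, MA and NA, and suppose that every solution has a path of length at most $D$ to the solution $z$. Then, from any moment of the search, CTS-Simple reaches $z$ within*

$$B=\sum_{j=1}^{D}\binom{n-1}{j}$$

*steps. In particular, if the digraph has diameter $D$, every solution is visited within $B$ steps.*

**Proof.** Let $d(v)$ be the length of a shortest path from $v$ to $z$. Call an entry of the list, other than the last, a *record* if its $d$-value is strictly smaller than that of every entry to its right. Let $w_t$ be the increasing sequence of the positions of the records at time $t$. The records have distinct $d$-values in $\{0,\dots,D-1\}$, so $w_t$ lists at most $D$ elements of $\{1,\dots,n-1\}$. There are $B+1$ such sequences. It therefore suffices to show that if $x_t\ne z$, then $w_{t+1}$ strictly precedes $w_t$ in dictionary order, where a proper prefix comes first.

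Let $y=x_{t+1}$, and call the part of the list from $y$ onward the *tail*. The step only rearranges the tail, so the records to the left of the tail and their positions are unchanged. Let $v$ be the rightmost entry of the tail that minimizes $d$ over the tail. The tail contains every neighbor of $x_t$, and one of these is closer to $z$ than $x_t$ is. Thus $v\ne x_t$, and $v$ is the first record in the tail.

Now move $y$ to the end. If $d(y)=d(v)$, no record remains in the tail, so $w_{t+1}$ is a proper prefix of $w_t$. If $d(y)>d(v)$, then $v$ is still the first record in the tail, and its position has decreased by 1. In both cases $w_{t+1}$ strictly precedes $w_t$. □

**Remark 2.** Under NA we may take $D=n-1$ for every $z$, which gives $B=U_n$. So Theorem 2 proves the Glover–Hanafi bound independently of Theorem 1.

## 4. Comparisons with other approaches

The closest earlier argument is the proof of [3, Theorem 2]. In a space of $n+1$ solutions, it takes the set $X^*$ visited in the first $U_n$ steps and restricts the neighborhoods to $N(x)\cap X^*$. It checks that the restriction preserves the choices of the search, and then treats the cases $|X^*|<n$, $|X^*|=n$ and $|X^*|=n+1$. Each of the first two cases needs an argument that the search covers $X^*$ again and then leaves it.

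Two ingredients of our Theorem 1 come from that proof: the doubling recurrence, and the observation that the search leaves a freshly covered set at its first opportunity. The simplification comes from the statement about runs, which removes the restricted search, the check on its choices and the three cases.

It also removes a delicate point. In the asymmetric case, restricted neighborhoods need not satisfy NA, as two nodes of a directed triangle show. Applying the inductive hypothesis to them therefore needs further justification. Our proof uses NA only for the original digraph.

Cutting a word where its last new letter first appears is a classical device, familiar from the work of Green and Rees [4] on idempotent semigroups. The list in Section 3 is the usual move-to-front list [5], written in reverse, and lexicographic descent is a standard way to prove termination. We are not aware of an earlier use of record positions for this search rule, or of an earlier statement of the bound in Theorem 2.

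The same rule has been studied for token circulation by Malpani et al. [6] and for graph exploration by Akash et al. [7]. The latter show that it can take exponentially many steps even on undirected planar graphs of maximum degree 3. For even $n$, the asymmetric example in [3, Appendix A] takes $2^{(n+2)/2}-2$ steps. A general bound must therefore be exponential in $n$, although we do not claim that $U_n$ is best possible.

## 5. Practical considerations

Both theorems leave the choice among unvisited neighbors free, so any heuristic for (P) may guide it. Both apply at every stage of the search, and thus also bound the wait between successive visits to a solution. For fixed diameter $D$, Theorem 2 gives a bound of order $n^D$, whatever the sizes of the neighborhoods. The distances and the list are used only in the analysis, and the method never computes them.

Our results concern recency labels on solutions, which is the setting of [3, Theorem 2]. Glover and Hanafi also assert, without separate proofs, analogues for frequency memory and for labels on arcs. We make no claim about those variants.

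## Appendix A. An illustration

Take the four-node case of Example 1 in [3, Appendix A], written as

$$N(a)=\{b\},\qquad N(b)=\{c,z\},\qquad N(c)=N(z)=\{a\}.$$

One trajectory begins $a,b,c,a,b,z$.

For the run $a,b,c,a,b$, the solution with an outside neighbor is $b$, and the last new solution is $c$. The proof of Theorem 1 splits this run as $(a,b)\,(c,a)\,b$. The first piece misses $c$ and the second misses $b$.

For Theorem 2, the distances are $d(z)=0$, $d(b)=1$, $d(a)=2$ and $d(c)=3$. The record positions decrease as follows.

| $t$ | List | $d$-values | $w_t$ |
|---|---|---|---|
| 0 | $b\ c\ z\ a$ | 1 3 0 2 | (3) |
| 1 | $c\ z\ a\ b$ | 3 0 2 1 | (2) |
| 2 | $z\ a\ b\ c$ | 0 2 1 3 | (1, 3) |
| 3 | $z\ b\ c\ a$ | 0 1 3 2 | (1, 2) |
| 4 | $z\ c\ a\ b$ | 0 3 2 1 | (1) |
| 5 | $c\ a\ b\ z$ | 3 2 1 0 | empty |
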